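# Parallel Restarted SGD without Consensus Estimates: A Short Proof of Linear Speedup for Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Yang and Zhu showed that parallel SGD on a smooth non-convex objective keeps its linear speedup when the workers average their models only periodically. The usual proof bounds how far the workers drift apart, converts this distance into a gradient error, and inserts the error into a descent inequality. This paper proves their theorem, with the same assumptions, learning rates and constants, without estimating the distance between workers. The gradient at the average and the average of the gradients coincide after each averaging, and neither can change much in one step. This observation and the standard SGD descent computation form the whole proof. The same argument recovers both extensions in their paper and allows worker-dependent constants.

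## Introduction

Suppose that $N$ workers cooperate to solve

$$
\min_{\mathbf x\in\mathbb R^m}\ f(\mathbf x)\triangleq\frac1N\sum_{i=1}^N f_i(\mathbf x),\tag{1}
$$

where each $f_i$ is smooth and possibly non-convex, and $f^*\triangleq\inf f$ is finite. Worker $i$ holds a point $\mathbf x_i$ and can sample stochastic gradients of $f_i$. The functions $f_i$ may all be different.

In **model averaging**, also called local SGD or **parallel restarted SGD**, the workers run SGD separately and move to their average $\overline{\mathbf x}$ once every $I$ iterations. The main theorem of (Yu, Yang, and Zhu 2019) gives this method the rate $O(1/\sqrt{NT})$ of parallel mini-batch SGD over $T$ iterations, provided $I\le T^{1/4}/N^{3/4}$.

Their proof follows the average iterate, as in (Mania et al. 2017) and (Stich 2019), and rests on a lemma about the **consensus error** $\mathbb E\|\mathbf x_i-\overline{\mathbf x}\|^2$. Later analyses weaken the assumptions but keep a lemma of this kind (Stich and Karimireddy 2019; Koloskova et al. 2020). General frameworks likewise control the distance between a reference iterate and the points where gradients are sampled (Nadiradze et al. 2020; Tyurin and Sivtsov 2025). The shortest route we can assemble from earlier work combines the consensus argument of (Stich 2019, Lemma 3.3) with the descent inequality for biased gradients, isolated in (Ajalloeian and Stich 2020). Remark 1 displays that route for comparison.

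This paper follows two vectors instead:

$$
\mathbf g\triangleq\nabla f(\overline{\mathbf x}),\qquad
\mathbf h\triangleq\frac1N\sum_{i=1}^N\nabla f_i(\mathbf x_i).\tag{2}
$$

We compare each with **its own value one step earlier**. This removes both the consensus lemma and the estimate that converts it into a bound on $\mathbf g-\mathbf h$.

Several ingredients are known. The descent computation is that of (Yu, Yang, and Zhu 2019), and goes back to (Ghadimi and Lan 2013) in the unbiased case. The difference $\mathbf g-\mathbf h$ is singled out in (Wang et al. 2024), where it is bounded through the consensus error. Closest to our treatment of $\mathbf h$ are **client drift** analyses such as (Karimireddy et al. 2020), which compare local gradients with those at the last common point. They use a separate drift lemma, require a learning rate $O(1/(IL))$ for $L$-smooth functions, and measure progress at averaging times. The pattern of a gradient error that is reset periodically and grows by small increments also appears in variance reduction (Nguyen et al. 2017; Fang et al. 2018). Our contribution is to note that this pattern, applied to both vectors in (2), suffices for the full theorem. We have not seen this proof elsewhere.

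## Parallel Restarted SGD and Its Convergence Proof

We work under the hypotheses of (Yu, Yang, and Zhu 2019). Let $\mathbf G_i^t$ be the stochastic gradient sampled by worker $i$ in iteration $t$, and let $\mathbb E_t$ denote expectation given the first $t$ iterations.

**Assumption 1.**

1. **Smoothness:** Every $\nabla f_i$ is $L$-Lipschitz.
2. **Stochastic gradients:** Given the first $t-1$ iterations, $\mathbf G_1^t,\dots,\mathbf G_N^t$ are independent and satisfy

$$
\mathbb E_{t-1}\mathbf G_i^t=\nabla f_i(\mathbf x_i^{t-1}),\qquad
\mathbb E_{t-1}\|\mathbf G_i^t-\nabla f_i(\mathbf x_i^{t-1})\|^2\le\sigma^2,\qquad
\mathbb E_{t-1}\|\mathbf G_i^t\|^2\le G^2.
$$

> **Algorithm 1: Parallel Restarted SGD** (Yu, Yang, and Zhu 2019)
>
> Fix a learning rate $\gamma>0$, an integer $I\ge1$ and a common initial point $\mathbf x_i^0=\overline{\mathbf x}^0$. For $t=1,\dots,T$, every worker $i$ does the following.
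>
> 1. **Sample:** Draw $\mathbf G_i^t$ at $\mathbf x_i^{t-1}$.
> 2. **Restart:** If $I$ divides $t$, move to $\overline{\mathbf x}^{t-1}\triangleq\frac1N\sum_j\mathbf x_j^{t-1}$.
> 3. **Step:** Subtract $\gamma\mathbf G_i^t$ from the current point to obtain $\mathbf x_i^t$.

The vectors in (2) are defined at every moment of the algorithm, including between a restart and the step after it. We write $\mathbf g^t,\mathbf h^t$ for their values after $t$ iterations.

Random vectors are measured in the $L^2$ norm $|\mathbf Z|\triangleq(\mathbb E\|\mathbf Z\|^2)^{1/2}$, which obeys the triangle inequality. The iterates are square integrable, so all expectations below are finite. Since $\nabla f$ is $L$-Lipschitz, we have the usual quadratic bound (Nesterov 2004, Lemma 1.2.3):

$$
f(\mathbf x+\mathbf d)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf d\rangle+\tfrac L2\|\mathbf d\|^2.\tag{3}
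$$

**Theorem 1** (Yu, Yang, and Zhu 2019, Theorem 1). *Let Assumption 1 hold and let $0<\gamma\le1/L$. For every $T\ge1$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\overline{\mathbf x}^{t-1})\|^2
\le\frac{2}{\gamma T}\big(f(\overline{\mathbf x}^0)-f^*\big)+4\gamma^2I^2G^2L^2+\frac LN\gamma\sigma^2.
$$

*Proof.* In the norm $|\cdot|$, a step moves every $\mathbf x_i$, and hence $\overline{\mathbf x}$, by at most $\gamma G$. By smoothness, it changes each of $\mathbf g$ and $\mathbf h$ by at most $\gamma LG$. Initially and right after each restart, all workers hold the same point, so $\mathbf g=\mathbf h$. At most $I$ steps have been taken since the last such moment. Therefore

$$
|\mathbf g^t-\mathbf h^t|\le2\gamma ILG\qquad\text{for all }t\ge0.\tag{4}
$$

Restarts preserve the average, so $\overline{\mathbf x}^{t+1}-\overline{\mathbf x}^t=-\frac\gamma N\sum_i\mathbf G_i^{t+1}$. Given the past, this increment has mean $-\gamma\mathbf h^t$ and, by independence, variance at most $\gamma^2\sigma^2/N$. Hence

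$$
\begin{aligned}
\frac2\gamma\,\mathbb E\big[f(\overline{\mathbf x}^{t+1})-f(\overline{\mathbf x}^t)\big]
&\overset{(a)}\le-2\,\mathbb E\langle\mathbf g^t,\mathbf h^t\rangle+\gamma L|\mathbf h^t|^2+\frac LN\gamma\sigma^2\\
&\overset{(b)}\le-|\mathbf g^t|^2+|\mathbf g^t-\mathbf h^t|^2+\frac LN\gamma\sigma^2,
\end{aligned}\tag{5}
$$

where (a) is (3) and (b) uses $\gamma L\le1$. Insert (4), average over $t=0,\dots,T-1$, and use $f(\overline{\mathbf x}^T)\ge f^*$. $\qquad\blacksquare$

Substituting a learning rate gives the linear speedup of (Yu, Yang, and Zhu 2019, Corollary 1).

**Corollary 1.** *Let Assumption 1 hold, let $T\ge N$, and take $\gamma=\sqrt N/(L\sqrt T)$. Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\overline{\mathbf x}^{t-1})\|^2
\le\frac{2L(f(\overline{\mathbf x}^0)-f^*)+\sigma^2}{\sqrt{NT}}+\frac{4NI^2G^2}{T}.
$$

*If $I\le T^{1/4}/N^{3/4}$, the last term is at most $4G^2/\sqrt{NT}$.*

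**Remark 1.** Computation (5) is shared with the earlier proofs, and the simplification lies in reaching (4). Let $\mathbf y$ be the last common point and let $\tau$ range over the steps taken since. In its most economical form, the earlier route is

$$
\begin{aligned}
|\mathbf g-\mathbf h|^2
&\le\frac1N\sum_i|\nabla f_i(\overline{\mathbf x})-\nabla f_i(\mathbf x_i)|^2
\le\frac{L^2}N\sum_i|\mathbf x_i-\overline{\mathbf x}|^2\\
&=\frac{L^2}N\sum_i|\mathbf x_i-\mathbf y|^2-L^2|\overline{\mathbf x}-\mathbf y|^2
\le\frac{\gamma^2L^2}N\sum_i\Big|\sum_\tau\mathbf G_i^\tau\Big|^2\\
&\le\frac{\gamma^2L^2I}N\sum_i\sum_\tau|\mathbf G_i^\tau|^2
\le\gamma^2I^2L^2G^2.
\end{aligned}\tag{6}
$$

It passes to the consensus error, recenters with a variance identity, unrolls the updates, and applies the Cauchy–Schwarz inequality over time. This extra work improves the constant $4$ to $1$. The original proof splits the square instead of recentering and obtains $4$, as we do.

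Two features of the new argument are used below.

- **No comparison between workers:** The points $\mathbf x_i$ and $\overline{\mathbf x}$ are compared only when they are equal. The smoothness of $f_i$ enters (4) only along the steps of worker $i$, once $f$ is known to be smooth.
- **Only step lengths matter:** The proof of (4) does not use the directions of the steps. It remains valid if a worker is idle or if the learning rate changes at a restart.

## Extensions

Write $\Delta\triangleq f(\overline{\mathbf x}^0)-f^*$. Suppose that a step from $\overline{\mathbf x}$ to $\overline{\mathbf x}^+$ has conditional mean $-\eta\mathbf h$ and conditional variance at most $\eta^2v$, for constants $\eta>0$ and $v\ge0$. If we keep the term discarded in (b), computation (5) reads

$$
\eta|\mathbf g|^2\le2\,\mathbb E\big[f(\overline{\mathbf x})-f(\overline{\mathbf x}^+)\big]+\eta|\mathbf g-\mathbf h|^2+L\eta^2v+\eta(\eta L-1)|\mathbf h|^2.\tag{7}
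$$

The next two subsections recover Theorems 2 and 3 of (Yu, Yang, and Zhu 2019). Both algorithms run in epochs $s=1,\dots,S$. An epoch consists of a restart followed by local SGD steps, with each gradient sampled at the worker's current point. Let $\overline{\mathbf x}^{s,k}$ be the average after $k$ steps of epoch $s$.

### Using Decreasing Learning Rates

**Theorem 2.** *Let Assumption 1 hold. Give epoch $s$ the length $K_s=\lceil s^{1/3}/N\rceil$ and the learning rate $\gamma_s=N/s^{2/3}$. Put $T=\sum_{s\le S}K_s$ and $W=\sum_{s\le S}\gamma_sK_s$. Then for every $S\ge1$,*

$$
\frac1W\sum_{s=1}^S\sum_{k=1}^{K_s}\gamma_s\,\mathbb E\|\nabla f(\overline{\mathbf x}^{s,k-1})\|^2
\le\frac{C+(4L^2G^2+L\sigma^2)\log T}{\sqrt{NT}},
$$

*where $C$ depends only on $N,L,G,\sigma$ and $\Delta$.*

The constants in the original proof also depend on $N$.

*Proof.* Let $w_s=\gamma_sK_s$. Throughout epoch $s$, the argument for (4) gives $|\mathbf g-\mathbf h|\le2w_sLG$. Jensen's inequality gives $|\mathbf h|\le G$. Summing (7) with $\eta=\gamma_s$ and $v=\sigma^2/N$ bounds the double sum in the theorem by

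$$
2\Delta+\sum_{s=1}^S\Big(4L^2G^2w_s^3+L\sigma^2w_ss^{-2/3}+G^2w_s\max\{\gamma_sL-1,0\}\Big).
$$

Since $s^{-1/3}\le w_s\le s^{-1/3}+Ns^{-2/3}$, both $w_s^3$ and $w_ss^{-2/3}$ equal $1/s+O_N(s^{-4/3})$. The last term vanishes for $s\ge(NL)^{3/2}$. As $S\le T$, the display is at most $C+(4L^2G^2+L\sigma^2)\log T$. Finally, $W\ge S^{2/3}$ and $W\ge\gamma_ST=NT/S^{2/3}$, so $W^2\ge NT$. $\qquad\blacksquare$

### Workers with Different Speeds

Suppose that worker $i$ takes $I_i$ steps in each epoch and then stays in place, where $I_1\ge\dots\ge I_N\ge1$. Let $j_k$ be the number of workers with $I_i\ge k$, and let $\overline I=\frac1N\sum_iI_i$.

**Theorem 3.** *Let Assumption 1 hold with $f_i=f$ for all $i$, and let $0<\gamma\le1/L$. Then for every $S\ge1$,*

$$
\frac1{S\overline I}\sum_{s=1}^S\sum_{k=1}^{I_1}\frac{j_k}N\,\mathbb E\|\nabla f(\overline{\mathbf x}^{s,k-1})\|^2
\le\frac{2\Delta}{\gamma S\overline I}+4\gamma^2I_1^2G^2L^2+\frac LN\gamma\sigma^2.
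$$

*Proof.* Fix $k$ and redefine $\mathbf h=\frac1{j_k}\sum_{i\le j_k}\nabla f(\mathbf x_i)$. This vector equals $\mathbf g$ at a restart, and a step changes each of them by at most $\gamma LG$. Thus $|\mathbf g-\mathbf h|\le2\gamma I_1LG$.

Step $k$ satisfies (7) with $\eta=\gamma j_k/N$ and $v=\sigma^2/j_k$. The last term of (7) is nonpositive, and $L\eta^2v=\eta\,\frac LN\gamma\sigma^2$. Sum over $s$ and $k$, and divide by the sum of the $\eta$'s, which is $\gamma S\overline I$. $\qquad\blacksquare$

### Workers with Different Constants

**Theorem 4.** *In Assumption 1, replace $L$ and $G$ by constants $L_i$ and $B_i$ for worker $i$. Suppose that $\nabla f$ is $L$-Lipschitz and $0<\gamma\le1/L$. Then the bound of Theorem 1 holds with middle term $\gamma^2I^2M^2$, where*

$$
M=\frac1N\sum_{i=1}^N(L_i+L)B_i.
$$

*Proof.* A step changes $\mathbf h$ by at most $\frac\gamma N\sum_iL_iB_i$ and $\mathbf g$ by at most $\frac{\gamma L}N\sum_iB_i$. Hence (4) becomes $|\mathbf g^t-\mathbf h^t|\le\gamma IM$. Computation (5) needs smoothness only of $f$, so it is unchanged. $\qquad\blacksquare$

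**Remark 2.** Theorem 4 shows that the new argument is not a rearrangement of (6). Take three workers with exact gradients of

$$
f_1(x)=-f_2(x)=\varepsilon^3\sin(x/\varepsilon^2),\qquad f_3(x)=\sin x,\qquad0<\varepsilon\le1.
$$

We may use $L_1=L_2=1/\varepsilon$, $B_1=B_2=\varepsilon$ and $L=L_3=B_3=1$. Then $M\le2$ for every $\varepsilon$. On the other hand, one step from the origin gives $x_2=\gamma\varepsilon$ and $\overline x=-\gamma/3$. The term $L_2|x_2-\overline x|$, through which (6) would pass, is at least $\gamma/(3\varepsilon)$ and is unbounded as $\varepsilon\to0$.

## Conclusion

This paper reproves the convergence theorem for parallel restarted SGD without a consensus lemma. A restart makes the average gradient equal to the gradient at the average, and each step separates them by at most $2\gamma LG$ in root mean square. The standard descent computation then gives the original bound and its linear speedup. Like the theorem itself, the argument relies on bounded second moments, and it does not replace the finer analyses that remove this assumption.

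## References

Ajalloeian, A., and Stich, S. U. 2020. On the convergence of SGD with biased gradients. arXiv:2008.00051.

Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*.

Ghadimi, S., and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23(4):2341–2368.

Karimireddy, S. P.; Kale, S.; Mohri, M.; Reddi, S. J.; Stich, S. U.; and Suresh, A. T. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*.

Koloskova, A.; Loizou, N.; Boreiri, S.; Jaggi, M.; and Stich, S. U. 2020. A unified theory of decentralized SGD with changing topology and local updates. arXiv:2003.10422.

Mania, H.; Pan, X.; Papailiopoulos, D.; Recht, B.; Ramchandran, K.; and Jordan, M. I. 2017. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization* 27(4):2202–2229.

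Nadiradze, G.; Markov, I.; Chatterjee, B.; Kungurtsev, V.; and Alistarh, D. 2020. Elastic consistency: A general consistency model for distributed stochastic gradient descent. arXiv:2001.05918.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Nguyen, L. M.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*.

Stich, S. U. 2019. Local SGD converges fast and communicates little. In *ICLR*. arXiv:1805.09767.

Stich, S. U., and Karimireddy, S. P. 2019. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350.

Tyurin, A., and Sivtsov, D. 2025. Birch SGD: A tree graph framework for local and asynchronous SGD methods. arXiv:2505.09218.

Wang, J.; Wang, S.; Chen, R.-R.; and Ji, M. 2024. A new theoretical perspective on data heterogeneity in federated optimization. arXiv:2407.15567.

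Yu, H.; Yang, S.; and Zhu, S. 2019. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In *AAAI*. arXiv:1807.06629.
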